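# Well-conditionedness of Gabor phase retrieval on the decibel scale

Claude

*Autonomous unpublished manuscript*

***Abstract*—Phase retrieval from the discrete Gabor transform of length $L$ with a Gaussian window is exponentially ill-conditioned with respect to absolute errors. We study relative errors instead. Take a periodised Gaussian of width $f\le\sqrt L$ and signals supported on at most $cf^2$ consecutive samples in each direction. We prove that a relative error $\epsilon$ in every magnitude causes a relative error of at most $C\epsilon$ in the signal, up to one global phase. The constants depend only on the number $d$ of variables, so modes of silence do no harm. A convex program without lifting or initial guess attains this accuracy. For signals of arbitrary length, we prove a semi-global estimate. Finally, we obtain a uniform global estimate on all of $L^2(\mathbb R^d)$ from discrete sampling sets whose mesh is small and integrable at infinity. For $d=1$, integrability cannot be weakened.**

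***Index Terms*—Phase retrieval, short-time Fourier transform, condition number, convex programming**

## I. Introduction and basic notions

Gabor phase retrieval asks for a signal, up to a global phase factor, given the magnitudes of its Gabor transform. With $\psi(t):=e^{-\pi|t|^2}$, this transform is

$$\mathcal V_\psi[u](t,\xi):=\int_{\mathbb R^d}u(s)\psi(s-t)e^{-2\pi i s\cdot\xi}\,ds,\qquad u\in L^2(\mathbb R^d).$$

The case $d=1$ arises in audio processing and the case $d=2$ in ptychography.

No frame of an infinite dimensional Hilbert space does uniformly stable phase retrieval [9], and the Gabor problem is severely ill-posed [3]. Alaifari and Wellershoff [4] showed that its discretisation is exponentially ill-conditioned. Their examples consist of two spikes separated by silence, and their remedy, following [2], is to allow one phase factor per connected piece of the signal.

The known stability bounds for the Gaussian window accordingly depend on the signal. Grohs and Rathmair [14], [15] bound the stability constant in terms of a Cheeger constant of the spectrogram. The discrete estimates in [5] depend on a threshold and a support graph. Local $L^2$-stability was recently proven at finite Hermite expansions [8]. Jaming and Rathmair [16] reconstruct the signal by two semidefinite programs, with an error bound involving a spectral gap and the fourth root of the noise level.

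These results concern absolute errors. Spectrograms, however, are commonly stored in floating point format and compared in decibels, and their logarithm is the input of phase reconstruction methods such as [18]. In the examples of [4], the two spectrograms differ by a tiny amount only because both are tiny where they differ. This leads us to ask whether the problem is still ill-conditioned when the error in each magnitude is measured relative to that magnitude. We give three answers.

1. For signals of length at most $cf^2$, where $f\le\sqrt L$ is the window width, the condition number is bounded independently of the signal, of $f$ and of $L$. One convex program attains this bound (Theorem 10). For $f=\sqrt L$, this covers every signal after zero padding by a fixed factor. The exponential ill-conditionedness of [4] persists in this class, and the order $f^2$ is optimal (Proposition 11, for $d=1$).
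2. Without a restriction on the length, one phase factor suffices on every time-frequency ball of radius $cf$, up to an error $e^{-c'f^2}$ (Theorem 13).
3. If a sampling set has non-increasing mesh $h(r)$ at distance $r$ from the origin and $h(0)+\int_0^\infty h$ is small, then the condition number is bounded on all of $L^2(\mathbb R^d)$. For $d=1$, every non-integrable $h$ admits a counterexample (Theorem 14).

We are not aware of an earlier Lipschitz bound for the Gaussian window which is uniform in both the signal and the dimension of the signal space. There is no conflict with [3], [4], [9]: additive noise which drowns the quiet part of a spectrogram is large in decibels.

The proofs rest on a maximum principle for quotients of two Gabor transforms which are bounded only at the sampling points. When the denominator is the transform of the Gaussian itself, the quotient is entire, and Liouville theorems of this kind were used in [1], [13]. The difficulty here comes from the poles. The study of the quotient goes back at least to [2], and the use of Jensen's formula at a maximum of the spectrogram to [14]. Our convex program is PhaseMax [7], [11], with the atom of the largest measurement in place of an initial guess.

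We fix notation in the remainder of this section and prove the maximum principle in section II. Section III contains the main result, and section IV treats signals of arbitrary length. Throughout, $c,C>0$ depend only on $d$ and may change from line to line. We write $s\vee t:=\max\{s,t\}$ and $B(z,r)$ for open balls.

### A. The discrete Gabor transform

Let $L\in\mathbb N$ and $1\le f\le\sqrt L$. Signals are functions on $\mathbb Z_L^d$, extended periodically to $\mathbb Z^d$. Our window is the periodised Gaussian at sampling rate $f$,
$$\phi(\ell):=\sum_{k\in\mathbb Z^d}\psi\big((\ell+kL)/f\big),$$
and the *discrete Gabor transform* is
$$\mathcal V_\phi[x](m,n):=L^{-d/2}\sum_{\ell\in\mathbb Z_L^d}x(\ell)\phi(\ell-m)e^{-2\pi i\ell\cdot n/L},\qquad m,n\in\mathbb Z_L^d.$$

We identify $(t,\xi)$ with $z=t-i\xi\in\mathbb C^d$. Then $\mathcal V_\phi[x]$ consists of the samples of
$$\mathcal V_\psi[x](z):=L^{-d/2}\sum_{\ell\in\mathbb Z^d}x(\ell)\psi(\ell/f-t)e^{-2\pi i\ell\cdot\xi/f}\tag{1}$$
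on the lattice $\Lambda_{f,L}:=\{m/f-inf/L: m,n\in\mathbb Z^d\}$. The modulus of (1) has period $L/f$ in each time variable and period $f$ in each frequency variable. By Parseval's identity, its $L^2$-norm over a period cell is $(f/L)^{d/2}\|\psi\|_2\|x\|_2$. We also note that
$$\sum_{k\in\mathbb Z^d}\psi(t+kL/f)\le3^d\max_{k\in\mathbb Z^d}\psi(t+kL/f),\tag{2}$$
which follows in each variable from $2\sum_{j\ge0}e^{-\pi j^2}<3$.

### B. A measure of relative error

**Definition 1** *Let $U,V$ be functions on a set $\Lambda$ and let $\eta\ge0$. Their* decibel distance with floor $\eta$, *written $D_\eta(U,V)$, is the infimum of all $\epsilon\ge0$ such that*
$$e^{-\epsilon}(|U|\vee\eta)\le|V|\vee\eta\le e^{\epsilon}(|U|\vee\eta)\quad\text{on }\Lambda.$$

Up to the choice of unit, this is the largest discrepancy in decibels after all values below $\eta$ have been clipped.

**Definition 2** *Let $h:[0,\infty)\to(0,\infty)$ be non-increasing. A set $\Lambda\subset\mathbb C^d$ is* $h$-dense *if for every $z\in\mathbb C^d$ there is a $\lambda\in\Lambda$ with $|z-\lambda|\le h(|z|)$.*

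Except in Theorem 14, $h$ is a constant. The lattice $\Lambda_{f,L}$ is $(\sqrt d/f)$-dense.

### C. Entire functions and their envelopes

A *weight* is a function $\varphi:\mathbb C^d\to\mathbb R$ with $10$-Lipschitz gradient. For entire $X$, we write $[X]:=|X|e^{-\varphi}$. Both $\mathcal V_\psi[u]$ and $\mathcal V_\psi[x]$ are bounded and have the form $Xe^{-\varphi}$, with $X$ entire and $\varphi(z)=\pi|\Re z|^2$. We call this the *standard weight*.

For any weight and any $p\in\mathbb C^d$, Taylor's theorem gives a complex affine function $l_p$ with
$$|\varphi(z)-\Re l_p(z)|\le5|z-p|^2.\tag{3}$$
The *envelope* of a bounded function $U$ is $U^*(z):=\sup_\zeta|U(\zeta)|e^{-|z-\zeta|}$. Unless $U=0$, its logarithm is $1$-Lipschitz.

**Lemma 3** *Let $X$ be entire with $[X]$ bounded, and let $\Lambda$ be $h$-dense with $h\le c$.*

i. *We have $([X]^*)^2\le C\,[X]^2*e^{-2|\cdot|}$.*

ii. *If $\log w$ is $1$-Lipschitz and $T:=\sup[X]/w<\infty$, then $[X](\lambda)\ge Tw(\lambda)/2$ for some $\lambda\in\Lambda$. In particular, $\sup[X]\le2\sup_\Lambda[X]$ and $[X]^*(z)\le2\sup_{\lambda\in\Lambda}[X](\lambda)e^{-|z-\lambda|}$.*

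**Proof** The mean value inequality for $Xe^{-l_p}$ and (3) give $[X](p)^2\le C\int_{B(p,1)}[X]^2$, which implies i.

For ii, choose $p$ with $[X](p)\ge\frac34Tw(p)$. We have $|Xe^{-l_p}|\le e^6Tw(p)$ on $B(p,1)$. By Cauchy's estimate, $[X](\lambda)\ge(\frac34-Ch)Tw(\lambda)$ whenever $|\lambda-p|\le h$. The last two claims are the cases $w=1$ and $w=e^{|\cdot-z|}$. □

We use the following facts about an entire function $E\not\equiv0$ (see [17]). A fixed positive multiple $\mu_E$ of $\Delta\log|E|$ is a positive measure carried by the zeros of $E$. The function
$$\nu_E(z,r):=r^{2-2d}\mu_E(B(z,r))$$
is non-decreasing in $r$, and it is at least $1$ if $E(z)=0$. If $E(z)\ne0$, Jensen's formula states that the mean of $\log|E|$ over $\partial B(z,r)$ equals
$$\log|E(z)|+\int_0^r\nu_E(z,s)\,\frac{ds}s.$$
For $d=1$, the measure $\mu_E$ counts the zeros.

## II. A Harnack inequality for sampled quotients

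In this section, $F$ and $G$ are entire functions, and
$$\Phi:=G/F,\qquad E:=F(2F-G)(3F-G).$$
If $\Phi$ were holomorphic and bounded by one, Harnack's inequality would compare the values of $1-\Re\Phi$ at different points. We show that this comparison survives at certain points when $\Phi$ has poles and is bounded only on a sampling set.

**Definition 4** *A point $p$ is a* peak *of $(F,G)$ if $F(p)\ne0$, $|G(p)|\le|F(p)|$ and*
$$[F](z)+[G](z)\le100\,[F](p)\,e^{|z-p|},\qquad z\in\mathbb C^d.$$

Our first lemma magnifies the difference of two signals until it has unit size. Its role is similar to that of the reduction to orthogonal vectors in [10].

**Lemma 5** *Let $X\not\equiv0$ and $Y\neq X$ be entire with $[X],[Y]$ bounded, and suppose that $[Y]\le[X]\vee\eta$ on $\Lambda$. Put $w:=[X]^*$ and assume that $T:=\sup[X-Y]/w$ is finite. Let $a,b\in\Lambda$ satisfy*
$$[X](a)\ge\tfrac1{20}\sup[X],\qquad \frac{Y(a)}{X(a)}\in[e^{-2\epsilon},1],\qquad [X-Y](b)\ge\tfrac12Tw(b),$$
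*and let $\eta\le\frac1{20}[X](a)e^{-|a-b|}$. Define $F:=X+(X-Y)/T$ and $G:=X$. Then $a$ and $b$ are peaks, $[G]\le[F]\vee\eta$ on $\Lambda$, and*
$$1-\Re\Phi(a)\le2\epsilon/T,\qquad1-\Re\Phi(b)\ge1/10.\tag{4}$$

**Proof** Let $P:=(X-Y)/T$. Since $[P],[X]\le w$, we have $[F]+[G]\le3w$. At a point of $\Lambda$ where $[X]\ge\eta$, we have $|Y|\le|X|$. There $\Re(P\overline X)\ge0$, and hence
$$|F|^2\ge|X|^2+|P|^2.\tag{5}$$
This proves $[G]\le[F]\vee\eta$ on $\Lambda$.

Inequality (5) applies at $a$ and gives $[F](a)\ge[X](a)\ge w(a)/20$. So $a$ is a peak, and $|1-\Phi(a)|=|P(a)/F(a)|\le2\epsilon/T$.

At $b$, we have $[P](b)\ge w(b)/2\ge[X](b)/2$. If $[X](b)\ge\eta$, then (5) gives $[F](b)\ge w(b)/2$ and $|\Phi(b)|^2\le4/5$. Otherwise $[X](b)<\eta\le w(b)/20$, so that $[F](b)\ge9w(b)/20$ and $|\Phi(b)|\le1/9$. In both cases, $b$ is a peak and $|\Phi(b)|\le9/10$. □

**Lemma 6** *If $p$ is a peak, then $\nu_E(p,r)\le Cr^2$ for all $r>0$.*

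**Proof** We have $|E(p)|\ge2|F(p)|^3$ and $|E|\le6(|F|+|G|)^3$. By (3), the function $\tilde E:=Ee^{-3l_p}$ therefore satisfies
$$|\tilde E(z)|\le C|\tilde E(p)|\,e^{3|z-p|+15|z-p|^2}.$$
Jensen's formula at radius $2r$ yields $\nu_E(p,r)\le C(1+r^2)$. By Cauchy's estimate, $\tilde E$ has no zeros in $B(p,c)$, which settles small $r$. □

Away from the zeros of $E$, a bound at a sampling point extends to nearby points.

**Lemma 7** *There is a constant $C_0=C_0(d)$ with the following property. Let $E\not\equiv0$, $0<\tau\le1$, $|\lambda-z|\le h$ and $\rho:=C_0h/\tau$. Suppose that*
$$\rho\,\mu_E(B(z,r))<r^{2d-1},\qquad0<r\le\rho.$$
*Then $E$ has no zeros in $B(z,2h)$. If also $|G(\lambda)|\le|F(\lambda)|$, then $|G(z)|<(1+\tau)|F(z)|$.*

**Proof** Put $s:=4^{-d}\rho$, which exceeds $8h$ for large $C_0$. A zero of $E$ in $B(z,s)$ would give $\rho\mu_E(B(z,2s))\ge\rho s^{2d-2}\ge(2s)^{2d-1}$. So there is none, and on $B(z,s)$ the function $\Phi$ is holomorphic and omits the values $2$ and $3$.

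Assume $|\Phi(\lambda)|\le1$. In a complex line through $\lambda$ and $z$, consider the disc of radius $s/2$ about $\lambda$. By Schottky's theorem, $|\Phi|\le C$ on the concentric disc of radius $s/4$. The Schwarz lemma gives $|\Phi(z)-\Phi(\lambda)|\le Ch/s$, which is less than $\tau$ for large $C_0$. □

The next lemma disposes of the remaining points. It is a quantitative form of Painlevé's argument for removable singularities. Given $a,b\in\mathbb C^d$ and $R\ge1$ with $|a-b|\le24dR$, we write $\Omega_k$ for the open $kR$-neighbourhood of the segment from $a$ to $b$.

**Lemma 8** *Let $0<\tau\le c$ and let $\sigma$ be a finite positive measure such that*

a. *every $z\in\overline{\Omega_2}$ with $|G(z)|\ge(1+\tau)|F(z)|$ is the centre of a ball with $\sigma(B(z,r))\ge r^{2d-1}$, $r>0$;*

b. *$\int|\zeta-p|^{1-2d}\,d\sigma(\zeta)\le\tau$ for $p\in\{a,b\}$.*

*Then $1-\Re\Phi(b)\le C\big(|1-\Re\Phi(a)|+\tau\big)$.*

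**Proof** The points in a form a compact set $Z$, which contains the zeros of $F$ in $\overline{\Omega_2}$. By Vitali's lemma, there are finitely many disjoint balls $B_j=B(z_j,r_j)$ with $\sigma(B_j)\ge r_j^{2d-1}$ whose triples cover $Z$. Choose a Lipschitz function $\chi$ with values in $[0,1]$ which vanishes on $\bigcup3B_j$, equals one outside $\bigcup4B_j$, and satisfies $|\nabla\chi|\le\sum_jr_j^{-1}\mathbf 1_{4B_j}$ almost everywhere.

Let $p\in\{a,b\}$. Then $|z_j-p|\ge5r_j$, as otherwise the integral in b would be at least $6^{1-2d}$. Thus $\chi(p)=1$, and $|\zeta'-p|\le6|\zeta-p|$ for $\zeta'\in B_j$ and $\zeta\in4B_j$. It follows that
$$\int\frac{|\nabla\chi(\zeta)|}{|\zeta-p|^{2d-1}}\,d\zeta\le C\sum_j\int_{B_j}\frac{d\sigma(\zeta')}{|\zeta'-p|^{2d-1}}\le C\tau.\tag{6}$$
In particular, $\int_{\Omega_2}|\nabla\chi|\le C\tau R^{2d-1}$.

The function $\Psi:=\chi\Phi$, taken to be zero near $Z$, is locally Lipschitz on $\Omega_2$ and bounded by $1+\tau$. Its derivatives $g_k:=\bar\partial_k\Psi=\Phi\,\bar\partial_k\chi$ satisfy $|g_k|\le2|\nabla\chi|$. Extend them by zero outside $\Omega_2$, let $\Gamma$ be the fundamental solution of $\Delta=4\sum_k\partial_k\bar\partial_k$, and put
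$$J:=4\sum_{k=1}^d(\partial_k\Gamma)*g_k.$$
Then $J$ is continuous and $H:=\Psi-J$ is harmonic on $\Omega_2$.

Since $|\nabla\Gamma(z)|\le C|z|^{1-2d}$, estimate (6) gives $|J(a)|,|J(b)|\le C\tau$. By Fubini's theorem, the mean of $|J|$ over any ball of radius $R$ is at most $CR^{1-2d}\int_{\Omega_2}|\nabla\chi|\le C\tau$. The mean value property now shows that $|H|\le1+C'\tau$ on $\Omega_1$. Harnack's inequality on $\Omega_1$, whose constant depends only on $d$, yields
$$1+C'\tau-\Re H(b)\le C\big(1+C'\tau-\Re H(a)\big).$$
As $|H-\Phi|\le C\tau$ at $a$ and $b$, the lemma follows. □

**Proposition 9** *Let $\Lambda$ be $h$-dense, let $1\le R\le1/h$, and let $a,b$ be peaks with $|a-b|\le24dR$. Suppose that, for some $M\ge1$,*
$$|F|+|G|\le e^M|F(a)|\ \text{ on }\Omega_5,\qquad|G|\le|F|\vee e^{-1/h^2}|F(a)|\ \text{ on }\Lambda\cap\Omega_5.$$
*If $\tau:=(Mh^2)^{1/4}\le c$, then $1-\Re\Phi(b)\le C\big(1-\Re\Phi(a)+\tau\big)$.*

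**Proof** Normalise $|F(a)|=1$. The subharmonic functions $\log|E|$ and $\log|F|$ are at most $5M$ on $\Omega_5$ and non-negative at $a$. A non-negative superharmonic function on $\Omega_5$ has mean over $\Omega_4$ at most $C$ times its value at $a$, by the mean value inequality along chains of balls. Hence
$$\int_{\Omega_4}\big(\big|\log|E|\big|+\big|\log|F|\big|\big)\le CMR^{2d}.\tag{7}$$
Testing $\Delta\log|E|$ against a cut-off function gives $\mu_E(\Omega_3)\le CMR^{2d-2}$.

Put $\rho:=C_0h/\tau=C_0\tau/\sqrt M\le1$ and $\sigma:=\rho\,\mu_E|_{\Omega_3}$. For $p\in\{a,b\}$, Lemma 6 and the monotonicity of $\nu_E$ give $\sigma(B(p,r))\le C\rho\,r^{2d-2}\min\{r^2,M\}$ for all $r>0$. Therefore
$$\int\frac{d\sigma(\zeta)}{|\zeta-p|^{2d-1}}\le C\rho\int_0^\infty\min\{1,M/r^2\}\,dr\le C\rho\sqrt M\le C\tau.$$

Now let $z\in\overline{\Omega_2}$ satisfy $\sigma(B(z,r))<r^{2d-1}$ for all $r>0$. Then $\nu_E(z,r)<r/\rho$ for $r\le R$. Choose $\lambda\in\Lambda$ with $|\lambda-z|\le h$. By Lemma 7, $\nu_F(\lambda,r)=0$ for $r\le h$. For $h\le r\le R/2$, we have $\nu_F(\lambda,r)\le C\nu_E(z,2r)\le Cr/\rho$. We average Jensen's formula over $B(\lambda,R/2)$ and use (7) to obtain
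$$\log|F(\lambda)|\ge-CM-CR/\rho\ge-C\tau/h^2>-1/h^2.$$
The hypothesis thus gives $|G(\lambda)|\le|F(\lambda)|$, and Lemma 7 gives $|G(z)|<(1+\tau)|F(z)|$. So Lemma 8 applies with $C\tau$ in place of $\tau$. □

## III. Well-conditionedness of discrete Gabor phase retrieval

For $N\in\mathbb N$, we write $I_N:=\{0,\dots,N-1\}^d$.

**Theorem 10 (Main Result)** *There are $K,C>0$, depending only on $d$, with the following property. Let $KN\le f^2\le L$, let $x\ne0$ be supported in $I_N$, and let*
$$0\le\epsilon\le1,\qquad0\le\eta\le e^{-2f^2}\|\mathcal V_\phi[x]\|_\infty.$$
*Then*
$$\inf_{\alpha\in\mathbb R}\|x-e^{i\alpha}y\|_2\le C\epsilon\|x\|_2$$
*holds in each of the following cases.*

i. *The signal $y$ is supported in $I_N$ and $D_\eta(\mathcal V_\phi[x],\mathcal V_\phi[y])\le\epsilon$.*

ii. *A non-negative array $A$ satisfies $D_\eta(\mathcal V_\phi[x],A)\le\epsilon$, the index $a$ marks a largest entry of $A$, and $y$ is any solution of the convex program*
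$$\text{maximise }\ \Re\,\mathcal V_\phi[y](a)\quad\text{subject to}\quad|\mathcal V_\phi[y]|\le A\vee\eta,\quad\operatorname{supp}y\subset I_N.$$

**Proof** We take $K$ large, so that $f\ge\sqrt K$ is large as well. In both cases, there is an index $a$ such that
$$|\mathcal V_\phi[x](a)|\ge\tfrac1{10}\|\mathcal V_\phi[x]\|_\infty,\quad|\mathcal V_\phi[y](a)|\ge e^{-\epsilon}|\mathcal V_\phi[x](a)|,\quad|\mathcal V_\phi[y]|\le e^\epsilon(|\mathcal V_\phi[x]|\vee\eta).\tag{8}$$
In case i, take a maximiser of $|\mathcal V_\phi[x]|$. In case ii, the first inequality follows from $e^{-2\epsilon}>1/10$, the second from the feasibility of $e^{-\epsilon+i\alpha}x$ for every $\alpha$, and the third from the constraint.

We use the standard weight, $\Lambda=\Lambda_{f,L}$ and $h=\sqrt d/f$. Let $X,Y$ be the entire functions belonging to $x$ and $y':=e^{-\epsilon+i\alpha}y$, and normalise $\sup[X]=1$. By (8) and Lemma 3, we can choose $\alpha$ so that
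$$[X](a)\ge\tfrac1{20},\qquad Y(a)/X(a)\in[e^{-2\epsilon},1],\qquad[Y]\le[X]\vee\eta\ \text{ on }\Lambda.$$
Let $w:=[X]^*$ and $T:=\sup[X-Y]/w$, which is finite by periodicity. We claim that $T\le C\epsilon$, and may assume $T>0$. Put $P:=(X-Y)/T$, so that $[P]\le w\le1$. Lemma 3 provides $b\in\Lambda$ with $[P](b)\ge w(b)/2$. We choose $a$ and $b$ in the period cell $\|t\|_\infty\le L/(2f)$, $\|\xi\|_\infty\le f/2$.

We next use the support condition. Let $v$ be supported in $I_N$, and suppose that its entire function $W$ satisfies $[W]\le1$. Taking Fourier coefficients of (1) at $t=\ell/f$ shows that $L^{-d/2}|v(\ell)|\le1$. Put $s:=\sqrt dN/f$. For $\|t\|_\infty\le L/(2f)$, $\ell\in I_N$ and $k\in\mathbb Z^d$, we have $|t-(\ell+kL)/f|\ge|t|-s$. Hence (1) and (2) give
$$|W(z)|\le(3N)^de^{2\pi s|t|},\qquad\|t\|_\infty\le L/(2f).\tag{9}$$

We apply (9) first to $X$ at $a$, where $[X](a)\ge1/20$, and then to $P$ at $b$, where
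$$[P](b)\ge\tfrac1{40}e^{-|a-b|},\qquad|a-b|\le|\Re a|+|\Re b|+\sqrt df.$$
Solving the resulting quadratic inequalities yields
$$|\Re a|,\ |\Re b|\le2s+C\sqrt f\le f/12$$
for large $K$. With $R:=f/(12\sqrt d)$, we obtain $1\le R\le1/h$, $|a-b|\le24dR$ and $\Omega_5\subset\{|t|\le f/2\}$.

As $\eta\le e^{-2f^2}$, Lemma 5 applies. It provides $F=X+P$ and $G=X$, with $|F(a)|\ge1/20$. Since $f/2\le L/(2f)$, estimate (9) gives $|F|+|G|\le e^M|F(a)|$ on $\Omega_5$ with $M=CN$. On $\Lambda\cap\Omega_5$, we have $|G|\le|F|\vee\eta e^{\pi f^2/4}$, and
$$\eta e^{\pi f^2/4}\le\tfrac1{20}e^{-f^2}\le e^{-1/h^2}|F(a)|.$$
Finally, $Mh^2\le C/K$. Proposition 9 and (4) therefore give
$$\tfrac1{10}\le C\big(\epsilon/T+K^{-1/4}\big).$$
For large $K$, this proves the claim.

We have shown that $[X-Y]\le C\epsilon[X]^*$. Squaring, integrating over a period cell and using Lemma 3.i, we find $\|x-y'\|_2\le C\epsilon\|x\|_2$. Since $\|e^{i\alpha}y-y'\|_2=(e^\epsilon-1)\|y'\|_2\le C\epsilon\|x\|_2$, the theorem follows. □

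Two-spike signals as in [4] show that the restrictions in Theorem 10 are of the right order.

**Proposition 11** *Let $d=1$ and $1\le k\le L/2$, and let $x^\pm:=\delta_0\pm\delta_k$, so that $\inf_\alpha\|x^+-e^{i\alpha}x^-\|_2=2$.*

i. *We have $\big\||\mathcal V_\phi[x^+]|-|\mathcal V_\phi[x^-]|\big\|_\infty\le6e^{-\pi k^2/(4f^2)}\|\mathcal V_\phi[x^+]\|_\infty$.*

ii. *If $L$ is even and $k\ge f^2$ is odd, then $D_0(\mathcal V_\phi[x^+],\mathcal V_\phi[x^-])\le9e^{-\pi k/f^2}$.*

**Proof** We have $\sqrt L\,\mathcal V_\phi[x^\pm](m,n)=\phi(m)\pm\phi(m-k)e^{-2\pi ikn/L}$. Let $r_1,r_2$ be the distances of $m$ and $m-k$ from $L\mathbb Z$, so that $r_1+r_2\ge k$. By (2), the smaller of $\phi(m)$ and $\phi(m-k)$ is at most $3e^{-\pi k^2/(4f^2)}$. Together with $\sqrt L\,\mathcal V_\phi[x^+](0,0)\ge1$, this proves i.

In ii, $r_1-r_2$ is odd, so $|r_1^2-r_2^2|\ge k$. The ratio of the smaller window value to the larger is thus at most $q:=3e^{-\pi k/f^2}<1/2$. The distance is at most $\log\frac{1+q}{1-q}\le3q$. □

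Take $f^2=L$ and $k=\lfloor L/K\rfloor-1$. Part i shows that the class in Theorem 10 is still exponentially ill-conditioned for absolute errors, and that the floor $\eta$ has to be exponentially small in $f^2$. Part ii shows that the theorem cannot extend to all $L$ if $N/f^2\to\infty$. Some zero padding is needed even for $f^2=L$, because for even $L$ the signals $\delta_0\pm i\delta_{L/2}$ have the same magnitudes.

**Remark 12 (From the perspective of number formats)** *Let $d=1$, $f^2=L$ and $N=\lfloor L/K\rfloor$, and scale the largest magnitude to one. Store each magnitude in floating point format with $p$ mantissa bits and $\log_2L+O(1)$ exponent bits. By Theorem 10, these data determine the signal with relative error $C2^{-p}$, even if underflow occurs. By Proposition 11, a bound on the absolute error gives no such guarantee unless it is exponentially small in $L$. We have not optimised $K$ and $C$, and make no claim that our values are practical.*

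## IV. Signals of arbitrary length

### A. Semi-global phase from a fixed mesh

Proposition 11 and the lattice counterexamples in [6] rule out a global estimate for long signals on a fixed lattice. A semi-global estimate does hold. Unlike the pieces in [2], [4], the regions which carry one phase factor can be chosen without knowing the signal, and they may contain gaps in both time and frequency.

**Theorem 13** *There are $c_1,C>0$, depending only on $d$, with the following property. Let $U,V$ be the transforms $\mathcal V_\psi$ of two signals in $L^2(\mathbb R^d)$ or of two signals on $\mathbb Z_L^d$. Let $\Lambda$ be $h$-dense, $12\le R\le c_1/h$ and $\eta\ge0$, and suppose that $D_\eta(U,V)\le\epsilon\le1$ on $\Lambda$. Then for every ball $Q$ of radius $R$, there is an $\alpha\in\mathbb R$ such that*
$$|U-e^{i\alpha}V|\le C\big(\epsilon+e^{-R^2/2}\big)U^*+e^{CR^2}\eta\quad\text{on }Q.$$

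**Proof** Enlarging $h$, we may assume $h=c_1/R$. Lemma 3 with the standard weight gives $V^*\le C(U^*+\eta)$.

Put $r(z):=\operatorname{dist}(z,Q)$. From now on we use the weight $\varphi(z):=\pi|\Re z|^2+r(z)^2$, whose gradient is $(2\pi+2)$-Lipschitz. The entire function $X$ of $U$ then satisfies $[X]=|U|e^{-r^2}$. Note that
$$2|z-p|-r(p)^2\le6r(p)-r(p)^2\le-R^2/2\qquad\text{if }z\in Q,\ r(p)\ge R.\tag{10}$$

Let $s:=\sup[X]$. By Lemma 3, $|U|+|V|\le C(s+\eta)$ on $Q$. We may therefore assume that $s>e^{C_1R^2}\eta$, where $C_1:=c_1^{-2}+410$. Choose $a\in\Lambda$ with $[X](a)\ge s/2$. If $r(a)\ge R$, then (10) gives $s\le2e^{-R^2/2}U^*$ on $Q$, and we are done. So assume $r(a)<R$.

Let $Y$ be the entire function of $V':=e^{-\epsilon+i\alpha}V$. Since $|U(a)|>e\eta$, we can choose $\alpha$ so that $Y(a)/X(a)\in[e^{-2\epsilon},1]$. Also, $[Y]\le[X]\vee\eta$ on $\Lambda$. As $|e^{i\alpha}V-V'|\le C\epsilon(U^*+\eta)$, it suffices to estimate $U-V'$.

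Put $w:=[X]^*\le U^*$ and $T:=\sup[X-Y]/w$. This is finite because of the factor $e^{-r^2}$, and we may assume $T>0$. Choose $b\in\Lambda$ with $[X-Y](b)\ge Tw(b)/2$. If $r(b)\ge R$, then for $z\in Q$, (10) gives
$$|U-V'|(z)\le Tw(z)\le2[X-Y](b)\,e^{|z-b|}\le Ce^{-R^2/2}\big(U^*(z)+\eta\big).$$

Otherwise $|a-b|\le4R$, and Lemma 5 applies. Multiply $F$ and $G$ by $e^{-l_a}$ and subtract $\Re l_a$ from $\varphi$, which leaves $[F]$, $[G]$ and $\Phi$ unchanged. By (3), we now have $\varphi(a)=0$ and $|\varphi|\le405R^2$ on $\Omega_5$. Since $a$ is a peak, the first hypothesis of Proposition 9 holds with $M=410R^2$. The second holds because $\eta e^{405R^2}\le e^{-1/h^2}s/2$. As $Mh^2=410c_1^2$, Proposition 9 and (4) give $T\le C\epsilon$ for small $c_1$. Thus $|U-V'|\le C\epsilon U^*$ on $Q$. □

Take $\eta=0$ and partition the time-frequency plane, or a period cell, into measurable sets $Q_k$ of diameter less than $R$. Lemma 3.i gives
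$$\sum_k\inf_{\alpha_k\in\mathbb R}\|U-e^{i\alpha_k}V\|_{L^2(Q_k)}^2\le C\big(\epsilon+e^{-R^2/2}\big)^2\|U\|_2^2.$$
For the discrete Gabor transform with $C\le f\le\sqrt L$, this holds for all signals with $R=cf$. If $f^2=L$, a bounded number of phase factors suffices.

### B. Global phase in infinite dimensions

If the mesh is refined at infinity, a single phase factor suffices for every signal.

**Theorem 14** *Let $h:[0,\infty)\to(0,\infty)$ be non-increasing.*

i. *There are $c,C>0$, depending only on $d$, with the following property. If $h(0)+\int_0^\infty h\le c$ and $\Lambda$ is $h$-dense, then all $u,v\in L^2(\mathbb R^d)$ with $D_0(\mathcal V_\psi[u],\mathcal V_\psi[v])\le\epsilon\le1$ on $\Lambda$ satisfy*
$$\inf_{\alpha\in\mathbb R}\|u-e^{i\alpha}v\|_2\le C\epsilon\|u\|_2.$$

ii. *If $d=1$ and $\int_0^\infty h=\infty$, then there are a locally finite $h$-dense set $\Lambda$ and non-zero $u_j,v_j\in L^2(\mathbb R)$ such that $D_0(\mathcal V_\psi[u_j],\mathcal V_\psi[v_j])\to0$ on $\Lambda$, while $\inf_\alpha\|u_j-e^{i\alpha}v_j\|_2\ge\|u_j\|_2$.*

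**Proof** i. We use the standard weight. If $u=0$, then $v=0$ by Lemma 3, so assume $u\neq0$. Let $X,Y$ belong to $u$ and $e^{-\epsilon+i\alpha}v$. Choose $a\in\Lambda$ with $[X](a)\ge\frac12\sup[X]$, and then $\alpha$ with $Y(a)/X(a)\in[e^{-2\epsilon},1]$. Since $[Y]\le[X]$ on $\Lambda$, Lemma 3 gives $T:=\sup[X-Y]/[X]^*\le3$.

As at the end of the proof of Theorem 10, now using $\|\mathcal V_\psi[u]\|_2=\|\psi\|_2\|u\|_2$, it suffices to show that $T\le C\epsilon$. Assume $T>0$. Lemmas 3 and 5 provide $F,G$ and peaks $a,b$ such that (4) holds and $|G|\le|F|$ on $\Lambda$.

Let $R:=1+|a-b|$, let $\tau>0$ be a small constant depending on $d$, and let $q$ be a point of smallest modulus in $\{a,b\}$. Define
$$r_0:=\tau|q|,\qquad\rho(r):=C_0\,h((r-1)_+)/\tau,$$
$$\sigma:=r_0^{2d-1}\delta_0+\rho(|\zeta|)\,\mathbf 1_{\Omega_3\cap\{|\zeta|\ge r_0-1\}}\,\mu_E.$$
For small $c$, we have $\rho\le1$.

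We check condition a of Lemma 8. If $|z|<r_0$, the ball $B(z,r_0)$ contains the point mass. If $|z|\ge r_0$ and $|G(z)|\ge(1+\tau)|F(z)|$, then Lemma 7, applied with $h(|z|)$, provides an $r\le1$ with
$$C_0\tau^{-1}h(|z|)\,\mu_E(B(z,r))\ge r^{2d-1}.$$
This ball lies in $\Omega_3\cap\{|\zeta|\ge r_0-1\}$, and $\rho(|\zeta|)\ge C_0h(|z|)/\tau$ on it. So condition a holds.

For condition b, let $p\in\{a,b\}$. The point mass is absent if $q=0$ and otherwise contributes at most $\tau^{2d-1}\le\tau$. If $|\zeta|\ge r_0-1$, then $|\zeta-q|\le2(|\zeta|+1)/\tau$. Hence
$$\rho(|\zeta|)\,|\zeta-p|^{1-2d}\le g\big(\min\{|\zeta-p|,|\zeta-q|\}\big)\le g(|\zeta-p|)+g(|\zeta-q|),$$
where $g(r):=\rho((\tau r/2-1)_+)\,r^{1-2d}$ is non-increasing. By Lemma 6, balls of radius $r$ about $p$ or $q$ have $\mu_E$-measure at most $Cr^{2d}$. By the layer cake formula, the second part of $\sigma$ therefore contributes at most
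$$C\int_0^\infty g(r)r^{2d-1}\,dr\le\frac C{\tau^2}\Big(h(0)+\int_0^\infty h\Big)\le\tau$$
for small $c$. Lemma 8, with $2\tau$ in place of $\tau$, and (4) give $\frac1{10}\le C(\epsilon/T+\tau)$. Thus $T\le C\epsilon$.

ii. By the Bargmann transform [12], every polynomial $P$ corresponds linearly to a signal whose Gabor transform has modulus $|P(z)|e^{-\pi|z|^2/2}$. Up to a constant factor, the signal norm is the Fock norm, in which the monomials are orthogonal and $\|z^m\|^2=m!/\pi^m$.

For $k\ge1$, put
$$r_k:=4^k,\quad n_k:=16^k,\quad S_k(z):=(z/r_k)^{n_k},\quad\gamma_k:=\tfrac18\min\{1,r_kh(4r_k)\}.$$
Then $\sum\gamma_k=\infty$ by Cauchy condensation. The sets $Z_k:=\{|1+S_k|<\gamma_k\}$ have their closures in the disjoint annuli $r_k/2<|z|<2r_k$. Each component of $Z_k$ has diameter at most $4\gamma_kr_k/n_k\le h(4r_k)/2$. The complement of $\bigcup Z_k$ is therefore $h/2$-dense, and it contains a locally finite $h$-dense set $\Lambda$.

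Given $0<\epsilon\le1/2$, choose $k_0$ and $\beta_k\in[0,\epsilon\gamma_k]$ with $\sum_{k\le k_0}\beta_k=\pi$. Define
$$P_+:=\prod_{k\le k_0}(1+S_k),\qquad P_-:=\prod_{k\le k_0}(1+e^{i\beta_k}S_k).$$
We have
$$\left|\,\left|\frac{1+e^{i\beta_k}S_k}{1+S_k}\right|-1\right|\le\frac{\beta_k\min\{|S_k|,1\}}{|1+S_k|}.$$
On $\Lambda$, this is at most $\epsilon$, and it is at most $2^{-n_k}\epsilon$ outside the $k$-th annulus. Hence $\big|\log|P_-/P_+|\big|\le C\epsilon$ on $\Lambda$.

A product of distinct $S_j$ with largest index $k$ has degree $m\le\frac{16}{15}n_k$, so that $\sqrt{m/\pi}\le0.6\,r_k$. Its norm is at most
$$\prod_j\Big(\frac{\sqrt{m/\pi}}{r_j}\Big)^{n_j}\le0.6^{n_k}\prod_{l\ge1}4^{\,l\,n_k/16^l}\le e^{-0.4n_k}.$$
Thus $\|P_\pm-1\|\le\sum_{k\ge1}2^{k-1}e^{-0.4n_k}<0.01$.

The polynomials $P_\pm$ have the same degree $m_0$ and opposite leading coefficients $\pm\kappa$. Put $e_m:=z^m/\|z^m\|$ and $W_m:=1+z^m/(\kappa\|z^{m+m_0}\|)$. As $m\to\infty$,
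$$\|W_mP_\pm-(P_\pm\pm e_{m+m_0})\|\to0.$$
For large $m$, the polynomials $W_mP_\pm$ therefore lie within $0.02$ of the orthogonal vectors $1\pm e_{m+m_0}$. Their distance up to global phase exceeds $1.9$, and their norms are below $1.5$. The decibel distance of the corresponding transforms on $\Lambda$ is at most $C\epsilon$. Letting $\epsilon\to0$ completes the proof. □
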